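\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Asm}{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{The Discount Homotopy for Linear Quadratic Regulators\\ with $L$-Lipschitz Features Needs $\Theta(L)$ Stages\\ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Agazzi showed that policy gradient flow solves the Linear Quadratic Regulator (LQR) over a span of Lipschitz features containing the optimal gains, provided the discount factor is raised in small enough steps. We determine how many steps this takes in the worst case, for exact Euclidean gradient flow started at the zero policy. For one fixed stable scalar plant with a Gaussian initial state, we construct two orthonormal features with Lipschitz constant at most $L$, one of them linear, for which $\Omega(L)$ stages are necessary. This holds for discount factors chosen in any order and for stages of any duration. Nondecreasing schedules, including continuous ones, also need training time $\Omega(L)$, and cannot recover from a single increment of order $1/L$ in a fixed range of discount factors. Conversely, $O(L)$ stages of constant duration suffice for every controllable plant and all orthonormal $L$-Lipschitz features that vanish at the origin and span the optimal gains. We finally show that no weaker modulus of continuity can replace the Lipschitz condition. In particular, there is a feature that is H\"older of every exponent below one and for which no sequence of discount factors, finite or infinite, succeeds.
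\end{abstract}

\maketitle

\section{Introduction}

The Linear Quadratic Regulator (LQR) is the standard test case for policy gradient methods in continuous spaces. Over linear policies its cost is not convex, but gradient descent finds the optimum from any stabilizing gain \cite{fazel}. This guarantee can be lost when the policy class is enlarged. Chen and Agazzi \cite{CA} exhibit a spurious local minimum in a class with one nonlinear feature, and propose a homotopy as a remedy: solve the problem at discount factor $\gamma=0$, then raise $\gamma$ in stages, starting each stage from the solution of the last. They show that a suitable sequence of discount factors leads to the undiscounted optimum whenever the features are linearly independent, globally Lipschitz, and able to represent every discounted optimal gain.

Their argument gives no bound on the number of stages, and they name quantitative bounds as a direction for further work. One might hope that this number depends only on the plant and on the conditioning of the features. Indeed, the path of optimal policies consists of linear maps and does not depend on the features at all. One might also suspect that the Lipschitz condition is only a convenience of the proof.

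We show that neither is the case. In the worst case, the number of stages is proportional to the Lipschitz constant of the orthonormal features. Under any weaker continuity assumption the method can fail for every sequence of discount factors.

\subsection{Related Works}

The closest work is \cite{CA}. Its counterexample concerns training at a fixed discount factor. It uses a nearly atomic initial distribution, a chosen initialization, and a plant whose optimal gain is zero for every $\gamma$. The first stage of the homotopy therefore solves that example, which says nothing about later stages.

Raising the discount factor during training was studied empirically in \cite{lavet}. For linear policies it has been used to find stabilizing controllers \cite{lamperski,perdomo}. Perdomo, Umenberger and Simchowitz \cite{perdomo} bound the number of stages by a quantity polynomial in the optimal cost. There the difficulty is to keep the cost finite, whereas all policies in our lower bounds are strongly stabilizing. Feng and Lavaei \cite{feng} use a related damping homotopy in decentralized control.

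For nonlinear policies, Han, Razaviyayn and Xu \cite{han} prove local strong convexity and convergence when the features and their derivatives have small Lipschitz constants. Rodriguez-Gil and Uribe \cite{rgu} prove convergence for wide, suitably initialized, bias-free ReLU controllers on scalar plants. Wang, Herbert and Gao \cite{wang} show that chaotic closed loops can make the cost nondifferentiable. In our examples the cost is smooth wherever it is visited. We are not aware of an earlier lower bound on the number of homotopy stages for nonlinear policy classes.

Several of our tools are classical. The pinning of a gradient flow by small, fast oscillations is familiar from the theory of wiggly energies \cite{acj,menon}. Our task is to produce such oscillations from an LQR cost with a smooth initial distribution, and to make them effective against every schedule. We also use the performance difference identity \cite{kl}, van der Corput's estimate \cite{stein}, and the small-gain argument \cite{zames}.

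\subsection{Contributions}

All results concern exact Euclidean gradient flow started at the zero policy, with features orthonormal for the initial distribution. The first three hold for one stable scalar plant with a Gaussian initial state.

\begin{itemize}
\item Over linear policies this plant needs no homotopy. After adding one feature with Lipschitz constant at most $L$, it needs $\Omega(L)$ stages, whatever their order and duration (Theorem~\ref{thm:lower}).
\item For the same features, every nondecreasing schedule needs training time $\Omega(L)$. If it skips an interval of length $O(1/L)$ in a fixed range of discount factors, it fails permanently (Theorem~\ref{thm:lower}).
\item For every concave modulus of continuity weaker than the Lipschitz one, there is a feature with that modulus for which every sequence of stages and every nondecreasing schedule fails (Theorem~\ref{thm:modulus}).
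\item The bounds of order $L$ are tight. For every controllable plant, $O(L)$ stages of constant duration suffice if the features vanish at the origin and span the optimal gains (Theorem~\ref{thm:upper}). This is a short quantitative version of the argument of \cite{CA}, included to match the lower bounds.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and the class of schedules. Section~\ref{sec:main} gives the construction, the theorems and an outline of the proofs, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{The Linear-Quadratic Regulator}

Let $(A,B)$ be controllable, let $Q,R$ be positive definite, and let $\rho$ be an initial distribution with finite second moment. For $\gamma\in[0,1]$, the cost of a policy $\pi_\theta$ is
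\[
C_\gamma(\theta)=\E_{x_0\sim\rho}\sum_{t\ge0}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad x_{t+1}=Ax_t+Bu_t,\quad u_t=\pi_\theta(x_t).
\]
Let $P_\gamma$ be the unique positive definite solution of the discounted Riccati equation \cite{am}, and put
\[
M_\gamma=R+\gamma B^\top P_\gamma B,\qquad K_\gamma=-\gamma M_\gamma^{-1}B^\top P_\gamma A .
\]
The optimal policy is $u=K_\gamma x$, and its cost is $C_\gamma^*=\E\,x_0^\top P_\gamma x_0$. The matrix $\sqrt\gamma(A+BK_\gamma)$ is stable, and $P_\gamma$ is nondecreasing in $\gamma$. Write $|x|_W^2=x^\top Wx$. Completing the square gives, for any inputs and any horizon $T$,
\begin{equation}\label{eq:square}
\sum_{t<T}\gamma^t\big(|x_t|_Q^2+|u_t|_R^2\big)+\gamma^T|x_T|_{P_\gamma}^2=|x_0|_{P_\gamma}^2+\sum_{t<T}\gamma^t|u_t-K_\gamma x_t|_{M_\gamma}^2 .
\end{equation}

\subsection{Policy Gradient Methods}

As in \cite{CA}, policies have the form $\pi_\theta=\sum_k\theta_kf_k$ for finitely many fixed features $f_k$, and they are trained by gradient flow. We write $s$ for training time. We consider two kinds of training.

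A \emph{stage} with discount factor $\gamma$ follows $\dot\theta=-\nabla C_\gamma(\theta)$. It either stops at a finite time, or runs forever and returns a limit point. A \emph{staged run} is a finite or infinite sequence of stages, each starting where the previous one ended. The discount factors may be any numbers in $[0,1]$, in any order. Algorithm~1 of \cite{CA} is the case where they increase and every stage runs to convergence.

An \emph{annealed run} is a solution of $\dot\theta(s)=-\nabla C_{\gamma(s)}(\theta(s))$, where $\gamma:[0,\infty)\to[0,1]$ is nondecreasing and need not be continuous.

All runs start at $\theta=0$. For linearly independent features, $C_0$ is a strictly convex quadratic with minimizer $0$, so the first stage of the algorithm of \cite{CA} brings every initialization to this point. Our lower bounds hold for all schedules, including those chosen with full knowledge of the plant and the features.

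\section{Main Results}\label{sec:main}

\subsubsection*{Notation} We write $\|\cdot\|$ for Euclidean and operator norms and $\Lip$ for the Lipschitz constant. We call a run \emph{stalled} if every parameter $\theta$ that it visits satisfies
\begin{equation}\label{eq:stall}
C_1(\theta)-C_1^*\ \ge\ \tfrac15\big(C_1(0)-C_1^*\big)>0 .
\end{equation}

\begin{Asm}\label{as:1}
The features are orthonormal in $L^2(\rho)$.
\end{Asm}

\begin{Asm}\label{as:2}
For every $\gamma\in[0,1]$ there is $\theta_\gamma^*$ with $\pi_{\theta_\gamma^*}(x)=K_\gamma x$ for all $x$.
\end{Asm}

\begin{Asm}\label{as:3}
The features vanish at the origin, and $\Lip(\pi_\theta)\le L\|\theta\|$ for all $\theta$.
\end{Asm}

Assumption~\ref{as:1} is a normalized form of the linear independence required in \cite{CA}. It fixes the scale of $L$, and it ensures that the lower bounds cannot be attributed to badly conditioned features.

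\subsection{Counterexample with a Globally Lipschitz Policy}\label{sec:construction}

Let $A>0$ be a small absolute constant, fixed in Appendix~\ref{app:lower}. We use the plant and policy class
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t-u_t,\qquad Q=R=1,\qquad \rho=N(0,1),\qquad \pi_\theta(x)=\theta_0x+\theta_1F(x).
\end{equation}
The class contains all linear policies, so Assumption~\ref{as:2} holds. The feature is
\begin{equation}\label{eq:F}
F(x)=\begin{cases}
x\,\zeta(-x/A)+\lambda_1\psi_1(x)+\lambda_2\psi_2(x),& x\le0,\\
x\,\varphi(\log x),& x>0,
\end{cases}
\qquad \varphi=\sum_j(w_j+r_j).
\end{equation}
The index $j$ ranges over $\{1\}$ in this subsection and over all positive integers in the next.

\subsubsection*{The positive half-line} Put $\delta_j=10^{-j}$ and $y_*=\log(3A/4)$. Choose slopes $L_j$ and heights $h_j$, and set $\nu_j=L_j/h_j$ and $S_j=\delta_jL_j$. We call the choice \emph{admissible} if
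\begin{equation}\label{eq:adm}
S_j\ge1,\qquad 0<h_j\le A\delta_j,\qquad h_i\le\nu_k^{-2}\quad\text{for }k<i .
\end{equation}
A \emph{tooth} is an interval $[(2l+\frac12)\pi/\nu_j,\,(2l+\frac32)\pi/\nu_j]$, with $l\in\mathbb Z$, that lies in $[0.9\delta_j,1.1\delta_j]$. Let $U_j$ be the union of these teeth. Fix a smooth $\chi:\Rr\to[0,1]$ that equals $1$ on $[1.7,2.3]$ and vanishes outside $[1.6,2.4]$. Define a row of tents and a wave packet by
\[
w_j(y)=L_j\operatorname{dist}(y,\Rr\setminus U_j),\qquad r_j(y)=h_j\,\chi\Big(\frac{y-y_*}{\delta_j}\Big)\sin(\nu_jy).
\]
These functions have pairwise disjoint supports, and they are bounded by $\pi h_j/2$.

\subsubsection*{The negative half-line} Fix a smooth $\zeta:\Rr\to[0,1]$ that equals $1$ on $[\frac12,3]$ and vanishes outside $[\frac14,4]$. Fix $\psi_1,\psi_2\in C_c^\infty((-2,-1))$, orthonormal in $L^2(\rho)$, with $\langle\psi_1,x\rangle=0\ne\langle\psi_2,x\rangle$. Let $F_0$ be the function \eqref{eq:F} with $\lambda_1=\lambda_2=0$. Its support is disjoint from those of $\psi_1,\psi_2$, and its norm in $L^2(\rho)$ is $O(A)$. Set
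\[
\lambda_2=-\langle F_0,x\rangle/\langle\psi_2,x\rangle,\qquad \lambda_1=\big(1-\lambda_2^2-\langle F_0,F_0\rangle\big)^{1/2}.
\]
Then $|\lambda_1|,|\lambda_2|\le1$, and the pair $\{x,F\}$ satisfies Assumption~\ref{as:1}.

\begin{Thm}[Lower Bound]\label{thm:lower}
There are constants $A,c_1,c_2,L_0>0$ and an interval $\Gamma\subset(0,1)$ of positive length with the following property. For every $L\ge L_0$ there is a compactly supported, piecewise smooth $F$ such that \eqref{eq:plant} satisfies Assumptions~\ref{as:1}--\ref{as:3} and:
\begin{enumerate}
\item[(i)] every staged run with at most $c_1L$ stages is stalled;
\item[(ii)] every annealed run is stalled up to time $c_1L$;
\item[(iii)] every staged or annealed run is stalled forever if its discount factor is nondecreasing and takes no value in some open subinterval of $\Gamma$ of length $c_2/L$.
\end{enumerate}
\end{Thm}

The proof, given in Appendix~\ref{app:lower}, has four steps.
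\begin{enumerate}
\item The features $x$ and $F$ are orthogonal under $\rho$, but the term with $\zeta$ correlates them at time $t=1$. As a result, whenever $\theta_0$ lags behind $K_\gamma$, the gradient flow moves $\theta_1$ away from zero.
\item Once $|\theta_1|\gg1/L$, the tents disperse the states that fall on the teeth and leave the states in between alone. One step later the state distribution contains a comb, whose position depends on $\theta_0$.
\item This comb lands on the wave packet. The derivative of the cost in $\theta_0$ then has an oscillating part whose amplitude is of order $L|\theta_1|\,|\theta_0-K_\gamma|$. This creates barriers throughout a fixed interval of values of $\theta_0$.
\item The barriers are open only in the channel $|\theta_1|\lesssim1/L$. By the first step, a lagging flow crosses this channel in one direction, and $\theta_0$ advances by $O(1/L)$ meanwhile. So each stage gains only $O(1/L)$.
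\end{enumerate}

\begin{Rem}
The difficulty is invisible to the usual measures of conditioning. In the region containing the stalled runs we have $|F(x)|=O(|x|)$ and $|x_{t+1}|\le2A|x_t|$. Hence \eqref{eq:square} gives
\[
M_\gamma\|\theta-\theta_\gamma^*\|^2\le C_\gamma(\theta)-C_\gamma^*\le\big(1+O(A^2)\big)M_\gamma\|\theta-\theta_\gamma^*\|^2
\]
there, uniformly in $L$ and $\gamma$. Moreover, if the feature $F$ is removed, a single stage with $\gamma=1$ converges to the optimum.
\end{Rem}

\subsection{Counterexample beyond Lipschitz Policies}

The pair $(w_j,r_j)$ creates barriers in an interval of values of $\theta_0$ of length about $A\delta_j$. These intervals accumulate at $A/4$, while $K_1\ge A/2$. The number of stages needed to cross the $j$th interval grows with the slope $L_j$ and does not depend on the height $h_j$. We can therefore let the slopes diverge and still control the modulus of continuity through the heights.

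\begin{Thm}[Necessity of the Lipschitz Condition]\label{thm:modulus}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. For the plant of Theorem~\ref{thm:lower} there is a compactly supported continuous $F$ with
\[
F(0)=0,\qquad \sup_{x\ne x'}\frac{|F(x)-F(x')|}{\omega(|x-x'|)}<\infty,
\]
such that Assumptions~\ref{as:1} and~\ref{as:2} hold, and every staged run and every annealed run is stalled forever. All the costs $C_\gamma$ are smooth on an open set containing these runs.
\end{Thm}

Taking $\omega(\tau)=\tau(1+\log(1/\tau))$ on $(0,1]$ and $\omega=1$ on $[1,\infty)$ gives a feature that is H\"older of every exponent below one.

\subsection{Convergence Results}

We return to a general plant. The map $\gamma\mapsto K_\gamma x$ from $[0,1]$ to $L^2(\rho)$ is Lipschitz (see Appendix~\ref{app:upper}). Let $\ell$ be its Lipschitz constant, and let $\beta=(\|M_1\|/\lmin(Q))^{1/2}$. Neither depends on the features. For merely Lipschitz features the cost need not be differentiable, so in the next statement the flow is any solution of $\dot\theta\in-\partial C_\gamma(\theta)$, where $\partial$ is Clarke's generalized gradient \cite{clarke}.

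\begin{Thm}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $N>6\beta\ell L$ be an integer. Run stages with discount factors $1/N,2/N,\dots,1$, each for time at least $\log2/\lmin(R)$. At time $s$ of the last stage,
\[
C_1(\theta)-C_1^*\le\exp\big(-2\lmin(R)s\big)\,C_1^*,
\]
and $\theta\to\theta_1^*$ if that stage runs forever.
\end{Thm}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the following.

\begin{Cor}
Fix the plant of Theorem~\ref{thm:lower}, and take the worst case over all features satisfying Assumptions~\ref{as:1}--\ref{as:3}. As $L\to\infty$, the least number of stages needed to converge to the undiscounted optimum is $\Theta(L)$. The least time that an annealed run needs to violate \eqref{eq:stall} is also $\Theta(L)$.
\end{Cor}

\section{Discussion and Conclusion}\label{sec:disc}

Among all moduli of continuity, the Lipschitz condition of \cite{CA} is exactly what the discount homotopy requires, and the Lipschitz constant determines its worst-case cost. Equally spaced discount factors are optimal up to a constant factor. In particular, no schedule that depends only on the plant, the number of features and their Gram matrix can work for all Lipschitz features.

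\subsubsection*{Limitations} The hard features are designed for the purpose, and we make no claim about typical ones. The plant is stable, so the failure is a fixed amount of suboptimality and not a loss of stability. The bounds are tight in $L$, but we have not optimized their dependence on the plant. Nonmonotone schedules are covered by the bound on stages but not by the bound on time.

The results concern the exact Euclidean gradient, as in \cite{CA}, and we do not treat noisy or smoothed gradients. The lower bounds do not extend to the natural gradient. By \eqref{eq:decomp} below, at $\theta_1=0$ the gradient is a multiple of the first column of the discounted on-policy Gram matrix of the features. The natural gradient is thus tangent to the line of linear policies, and the first step of our argument fails.

\subsubsection*{Future Work} It would be interesting to know how many stages are needed for random features, and how many are needed merely to stabilize an unstable plant with nonlinear features.

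\appendix

\section{Proofs for the Counterexamples}\label{app:lower}

We treat both examples at once, for any admissible choice \eqref{eq:adm}. Lemma~\ref{lem:g} estimates the nonlinear terms in the cost, and Lemma~\ref{lem:normal} turns these estimates into a normal form for the flow. Lemma~\ref{lem:gate} shows that the normal form has barriers. Proposition~\ref{prop:cross} then counts the stages and the time needed to pass them.

\subsubsection*{Notation} Until Section~\ref{sec:gates}, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. They do not depend on $A$, $\gamma$, $\theta$, $j$, or the slopes and heights. We impose finitely many smallness conditions on $A$. Write $\partial_i=\partial/\partial\theta_i$ and
\[
a=A-\theta_0,\qquad z=\log a-y_*,\qquad e=\theta_0-K_\gamma,\qquad \Omega_j=\nu_j\log a,\qquad \kappa_j=\theta_1L_j/a .
\]
We work in the region
\[
\mathcal D=\{\theta:\ -A/4\le\theta_0<A/4,\ |\theta_1|\le A^2\},
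\]
where $3A/4<a\le5A/4$ and $0<z\le\log(5/3)$. The $j$th \emph{window} is
\[
I_j=\{\theta_0:\ 0.9\delta_j\le z\le1.1\delta_j\}\subset(A/8,A/4),\qquad |I_j|\ge0.15A\delta_j .
\]
Write $F(x)=x\Phi(x)$, so that $|\Phi|\lesssim1$. On $\mathcal D$, for $x_t\neq0$,
\begin{equation}\label{eq:ratio}
x_{t+1}/x_t=a-\theta_1\Phi(x_t)\in[0.7A,1.3A].
\end{equation}
In particular the state never changes sign.

For this plant $K_\gamma=A\gamma P_\gamma/(1+\gamma P_\gamma)$ and $P_\gamma=1+AK_\gamma\in[1,1+A^2]$. Since $P_\gamma$ is nondecreasing,
\begin{equation}\label{eq:K}
0\le K_\gamma\le\min(A,2\gamma A),\qquad K_1\ge A/2,\qquad K_{\gamma'}-K_\gamma\ge A(\gamma'-\gamma)/9\quad(\gamma'\ge\gamma).
\end{equation}

\begin{Lemma}\label{lem:stall}
Every $\theta\in\mathcal D$ satisfies \eqref{eq:stall}.
\end{Lemma}

\begin{proof}
Let $T\to\infty$ in \eqref{eq:square} and keep only the term $t=0$ on the right. By orthonormality,
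\[
C_1(\theta)-C_1^*\ge M_1\big((\theta_0-K_1)^2+\theta_1^2\big)\ge2(A/4)^2=A^2/8 .
\]
On the other hand, $C_1(0)-C_1^*=A^2/(1-A^2)-AK_1\in(0,5A^2/8]$.
\end{proof}

\subsection{The cost}

The linear policy $\theta_0x$ has value function $px^2$, where $p=(1+\theta_0^2)/(1-\gamma a^2)$. Put $D=\theta_0-\gamma pa$. Differentiating in $\theta_0$ gives, for $|\theta_0|\le A$,
\[
p'=\frac{2D}{1-\gamma a^2}=O(A),\qquad D'=1+\gamma p-\gamma ap'\in[\tfrac12,3].
\]
Since $K_\gamma$ minimizes $p$, the function $D$ vanishes at $K_\gamma$. Hence $D=\vartheta e$ with $\vartheta\in[\frac12,3]$.

For $u=\pi_\theta(x)$, a direct expansion gives
\[
x^2+u^2+\gamma p(Ax-u)^2-px^2=2D\theta_1xF(x)+(1+\gamma p)\theta_1^2F(x)^2 .
\]
Sum this along the trajectory with weights $\gamma^t$, and use orthonormality for the term $t=0$. We obtain
\begin{equation}\label{eq:decomp}
C_\gamma=p+2D\theta_1g_1+(1+\gamma p)\theta_1^2(1+g_2),\qquad g_n=\sum_{t\ge1}\gamma^t\,\E\big[x_t^2\Phi(x_t)^n\big].
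\end{equation}

\begin{Lemma}\label{lem:g}
The functions $g_1,g_2$ are smooth in $\theta$ on a neighborhood of $\mathcal D$, with derivatives locally bounded uniformly in $\gamma$. On $\mathcal D$:
\begin{enumerate}
\item[(a)] $g_1\asymp\gamma A^2$ and $|g_2|\lesssim\gamma A^2$;
\item[(b)] $|\theta_1\partial_1g_1|+|\theta_1\partial_1g_2|+|\theta_1\partial_0g_2|\lesssim\gamma A^3$;
\item[(c)] if $\theta_0=-A/4$, then $|\partial_0g_1|\lesssim\gamma A$;
\item[(d)] if $\theta_0\in I_j$, then for some $m_j=m_j(\theta_0,\gamma)\asymp1$,
\[
\partial_0g_1=-\gamma aS_j\Big(m_j\cos\Omega_j+O\Big(\frac1{1+|\kappa_j|}\Big)\Big)+O(\gamma A).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $n\in\{1,2\}$, and split $g_n=g_n^-+g_n^+$ according to the sign of $x_0$. A term whose gradient is $O(\gamma A)$ is harmless for (b)--(d), because $|\theta_1|\le A^2$.

\emph{Step 1: the negative half-line.} Here $F$ is smooth and $|F'|\lesssim1$, so the closed-loop map has derivative at most $2A$ in absolute value. By induction,
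\[
|x_t|\le(2A)^t|x_0|,\qquad \|\nabla_\theta x_t\|\lesssim t(2A)^{t-1}|x_0| .
\]
Hence $|g_n^-|\lesssim\gamma A^2$ and $\|\nabla g_n^-\|\lesssim\gamma A$. All derivatives of $F$ are bounded on this half-line, so the same contraction lets us differentiate the series any number of times.

In $g_1^-$, the terms with $t\ge2$ sum to $O(\gamma A^4)$. In the term $t=1$, the functions $\psi_1,\psi_2$ contribute only if $|x_0|\ge1/(2A)$, which gives $O(\gamma A^4)$ as well. What remains is $\gamma\,\E[x_1^2\zeta(-x_1/A)]$. Its integrand is nonnegative, and by \eqref{eq:ratio} it is at least $(0.7A)^2$ for $x_0\in[-2,-1]$. Thus $g_1^-\asymp\gamma A^2$.

\emph{Step 2: an integral formula on the positive half-line.} Put $y_t=\log x_t$, $w=\sum_jw_j$, $r=\sum_jr_j$ and $Y=[-1,1]$. On $Y$ we have $\varphi=w$, and $\varphi=0$ on $(1,\infty)$. By \eqref{eq:ratio}, $y_t$ drops by more than $2$ at each step. Hence $y_t\in Y$ if and only if $\log(a^tx_0)\in Y$, and in that case $x_t=a^tx_0$. Writing $\rho$ also for the Gaussian density, we get for bounded $\Psi$ supported in $Y$
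\[
\sum_{t\ge0}\gamma^t\,\E\big[x_t^2\Psi(y_t);\,x_0>0\big]=\int_Y\Psi q\,dy,\qquad q(y)=\exp(3y)\sum_{t\ge0}\gamma^ta^{-t}\rho\big(a^{-t}\exp y\big).
\]
The function $q$ is smooth in $(y,a)$. Write $q=q_0+\gamma\tilde q$, where $q_0$ is the term $t=0$. By Gaussian decay, $\tilde q$ and its first derivatives in $y$ and $a$ are $O(A^3)$ on $Y$. So $q\asymp1$, $|\partial_yq|\lesssim1$ and $|\partial_aq|\lesssim A^3$.

If $t\ge1$ and $r(y_t)\ne0$, then $y_t\in y_*+[0,0.24]$, and \eqref{eq:ratio} forces $y_{t-1}\in Y$. In that case $y_t=\sigma(y_{t-1})$, where $\sigma(y)=y+\log(a-\theta_1w(y))$. Therefore
\[
g_n^+=\gamma\int_Yw^n\tilde q\,dy+\gamma\int_Y(a-\theta_1w)^2\,r(\sigma)^n\,q\,dy .
\]
Since $|w|,|r|\le A$, we have $|g_n^+|\lesssim\gamma A^3$. Together with Step~1, this proves (a).

The first integral is smooth and harmless. We write the second term as $H+\sum_{i,k}H_{ik}$, where
\begin{align*}
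H&=\gamma a^2\int r(y)^nq(y-\log a)\,dy,\\
H_{ik}&=\gamma\int_{U_i}\Big[(a-\theta_1w_i)^2r_k(\sigma)^n-a^2r_k(y+\log a)^n\Big]q\,dy .
\end{align*}
The term $H$ depends on $\theta$ only through $a$, and we may differentiate $q$ in place of $r$. So it is smooth and harmless.

\emph{Step 3: which terms occur.} For $y\in U_i$ we have
\begin{equation}\label{eq:shift}
|\sigma(y)-y-\log a|\lesssim Ah_i .
\end{equation}
So both $\sigma(y)$ and $y+\log a$ lie in $y_*+z+[0.8\delta_i,1.2\delta_i]$. Comparing with the support of $r_k$, we see that $H_{ik}=0$ in each of the following cases:
\begin{equation}\label{eq:vanish}
i<k;\qquad z>2.4\delta_k;\qquad i=k\ \text{ and }\ z\notin[0.4\delta_k,1.6\delta_k].
\end{equation}
Near any point of $\mathcal D$, only finitely many $k$ therefore contribute. For each of them, $\sum_iH_{ik}$ is an integral of a function that is smooth in $\theta$, with bounded derivatives. This proves the smoothness claim. At $\theta_0=-A/4$ we have $z>0.24$, so all $H_{ik}$ vanish nearby, which proves (c).

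Put $G=r_k^n$. Differentiating under the integral, with $\partial_0=-\partial_a$, gives
\begin{align}
\partial_1H_{ik}&=-\gamma\int_{U_i}(G'+2G)(\sigma)\,w_i\,(a-\theta_1w_i)\,q\,dy,\label{eq:d1}\\
\partial_0H_{ik}&=-\gamma\int_{U_i}\Big[(G'+2G)(\sigma)(a-\theta_1w_i)-(G'+2G)(y+\log a)\,a\Big]q\,dy+O(\gamma Ah_k\delta_i).\label{eq:d0}
\end{align}
The error term in \eqref{eq:d0} comes from $\partial_aq$.

Suppose $i>k$. We have $|G|\le1$, $|G'|\lesssim\nu_k$, $|G''|\lesssim\nu_k^2$ and $h_i\nu_k^2\le1$. With \eqref{eq:shift}, these give $\|\nabla H_{ik}\|\lesssim\gamma A\delta_i$. Since $\sum_ii\delta_i<\infty$, the sum over all pairs $i>k$ is harmless.

\emph{Step 4: the diagonal terms.} Let $i=k=j$, and drop the index from $h,\nu,\delta,\kappa,L,S,\Omega,U$. Note that $h\nu\delta=S$, and that the number of teeth is $\asymp\nu\delta$ because $\nu\delta\ge10/A$. For $l\in\{0,1\}$ define
\[
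X_l=\int_UG'(\sigma)\,w^l\,(a-\theta_1w)\,q\,dy,\qquad X=\int_UG'(y+\log a)\,q\,dy .
\]
Then \eqref{eq:d1} and \eqref{eq:d0} read
\begin{equation}\label{eq:diag}
\partial_1H_{jj}=-\gamma X_1+O(\gamma Ah),\qquad \partial_0H_{jj}=-\gamma X_0+\gamma aX+O(\gamma Ah).
\end{equation}

We first claim that
\begin{equation}\label{eq:osc}
|X_l|\lesssim Ah^{n+l-1}\Big(\frac{S}{1+|\kappa|}+h\Big).
\end{equation}
Put $\chi_*(y)=\chi((y-y_*)/\delta)$. Up to an error $O(h^n/\delta)$, the function $G'(y)$ equals $h^n\nu\chi_*(y)^n$ times $\cos\nu y$ (if $n=1$) or $\sin2\nu y$ (if $n=2$). The error contributes $O(Ah^{n+l})$ to $X_l$.

On each half of a tooth, $w'=\pm L$, so
\[
\sigma'=1\mp\frac{\kappa}{1-\theta_1w/a}.
\]
If $|\kappa|\ge3$, then $\sigma'$ is monotone there and $|\sigma'|\ge|\kappa|/2$. In particular $\sigma$ is monotone. So the amplitude $\chi_*(\sigma)^nw^l(a-\theta_1w)q$ has supremum and total variation $O(Ah^l)$ on the half tooth. One integration by parts (van der Corput's first-derivative estimate) bounds its integral against $\cos n\nu\sigma$ or $\sin n\nu\sigma$ by
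\[
O\Big(\frac{Ah^l}{\nu(1+|\kappa|)}\Big).
\]
If $|\kappa|<3$, the same bound holds because the half tooth has length $\pi/(2\nu)$. Multiplying by $h^n\nu$ and summing over $O(\nu\delta)$ half teeth proves \eqref{eq:osc}.

Since $|\theta_1|S/(1+|\kappa|)\le a\delta\le A$, it follows that
\begin{equation}\label{eq:small}
|\theta_1X_l|\lesssim A^2h\qquad\text{whenever }n+l\ge2 .
\end{equation}

Next we compute $X$ by integrating by parts on each tooth $[y^-,y^+]$. We have $\sin(\nu y^\pm+\Omega)=\mp\cos\Omega$. With $\Psi(y)=\chi((y+z)/\delta)^nq(y)$, this gives
\[
X=h^n\sum_{\text{teeth}}\Big[(-\cos\Omega)^n\Psi(y^+)-(\cos\Omega)^n\Psi(y^-)\Big]+O(h^n).
\]
If $n=2$, the sum is bounded by the total variation of $\Psi$ on $Y$, which is $O(1)$. So $X=O(h^2)$. Together with \eqref{eq:diag} and \eqref{eq:small}, this shows that $H_{jj}$ contributes $O(\gamma A^2h_j)$ to each quantity in (b). As $\sum_jh_j\le A$, part (b) follows.

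Finally let $n=1$ and $\theta_0\in I_j$. Then $y+z\in[1.8\delta,2.2\delta]$ on $U$, so $\Psi=q$ there. Hence
\[
X=-m_jS\cos\Omega+O(h),\qquad m_j=\frac1{\nu\delta}\sum_{\text{teeth}}\big(q(y^+)+q(y^-)\big)\asymp1 .
\]
By \eqref{eq:vanish}, the other diagonal terms vanish near this window. Now (d) follows from \eqref{eq:diag} and \eqref{eq:osc}.
\end{proof}

\subsection{A normal form for the flow}

Define
\[
Z_j^+=\{\theta_0\in I_j:\ \cos\Omega_j\le-\tfrac12\},\qquad Z_j^-=\{\theta_0\in I_j:\ \cos\Omega_j\ge\tfrac12\}.
\]
We have $|d\Omega_j/d\theta_0|=\nu_j/a$ and $\nu_j/S_j\ge1/A$. So $\Omega_j$ runs through many periods on any subinterval of $I_j$ of length at least $1/S_j$. Each of $Z_j^+$ and $Z_j^-$ therefore occupies at least a tenth of such a subinterval, and contains a nondegenerate interval inside it.

\begin{Lemma}\label{lem:normal}
There are absolute constants $\kappa_0,S_0$ such that, for $A$ small enough, the gradient flow on $\mathcal D$ has the form
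\begin{equation}\label{eq:normal}
\dot\theta_0=-e\,(\alpha+\theta_1\Xi)-\varepsilon_0\theta_1,\qquad \dot\theta_1=-\varepsilon_1e-\mu\theta_1 .
\end{equation}
The coefficients depend on $(\theta,\gamma)$. They satisfy $1\le\alpha\le7$, $1\le\mu\le5$ and $\varepsilon_0,\varepsilon_1\asymp\gamma A^2$, and $\Xi$ is bounded on compact subsets of $\mathcal D$, uniformly in $\gamma$. For $\theta_0\in I_j$:
\begin{enumerate}
\item[(a)] $|\Xi|\lesssim\gamma AS_j$;
\item[(b)] if $|\theta_1|\le\kappa_0A/L_j$, then $|\theta_1\Xi|\le\frac12$;
\item[(c)] if $|\theta_1|\ge\kappa_0A/L_j$ and $S_j\ge S_0$, then $\pm\Xi\gtrsim\gamma AS_j$ on $Z_j^\pm$.
\end{enumerate}
For any measurable schedule $\gamma(s)$, a trajectory can leave $\mathcal D$ only by $\theta_0$ tending to $A/4$.
\end{Lemma}

\begin{proof}
Differentiating \eqref{eq:decomp} and using $D=\vartheta e$ gives \eqref{eq:normal}, with
\begin{gather*}
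\alpha=\frac{2\vartheta}{1-\gamma a^2},\qquad \Xi=2\vartheta\,\partial_0g_1,\qquad \mu=(1+\gamma p)(2+2g_2+\theta_1\partial_1g_2),\\
\varepsilon_0=2D'g_1+\gamma\theta_1p'(1+g_2)+(1+\gamma p)\theta_1\partial_0g_2,\qquad \varepsilon_1=2\vartheta(g_1+\theta_1\partial_1g_1).
\end{gather*}
The bounds on $\alpha,\mu,\varepsilon_0,\varepsilon_1$ follow from Lemma~\ref{lem:g}(a) and (b). Lemma~\ref{lem:g}(d) gives (a). It also gives (c) when $\kappa_0$ and $S_0$ are large absolute constants, because then $|\kappa_j|\ge4\kappa_0/5$. In case (b), part (a) gives $|\theta_1\Xi|\lesssim\kappa_0A^2\delta_j$, which is at most $\frac12$ for small $A$.

On the faces $\theta_1=\pm A^2$ we have $|\varepsilon_1e|\lesssim A^3$, so the flow points strictly inward. On the face $\theta_0=-A/4$ we have $e\le-A/4$. There Lemma~\ref{lem:g}(c) gives $\dot\theta_0\ge A/8-O(A^4)>0$.
\end{proof}

\subsection{Barriers}\label{sec:gates}

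We now fix $A$ for good. From here on constants may depend on $A$, but not on $j$ or on the slopes and heights.

\begin{Lemma}\label{lem:gate}
There is a constant $\Lambda\ge1$ with the following property. Let $S=S_j$ and $[b,b+\Lambda/S]\subset I_j$. Let $\theta$ follow the flow in $\mathcal D$ on $[s_1,s_2]$, with a measurable schedule $\gamma(s)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(1)] $K_{\gamma(s)}\ge b+2\Lambda/S$ for almost every $s$;
\item[(2)] $K_{\gamma(s)}\le b-\Lambda/S$ for almost every $s$.
\end{enumerate}
If $\theta_0(s_1)\le b$, then $\theta_0(s_2)<b+\Lambda/S$.
\end{Lemma}

\begin{proof}
Suppose not. After shrinking the time interval, we may assume that $\theta_0$ goes from $b$ to $b+\Lambda/S$ and stays between these values. Since $|I_j|\le1$, we have $S\ge\Lambda$, and we take $\Lambda\ge S_0$.

We use one observation repeatedly. Suppose that, throughout some period of time, $\dot\theta_0<0$ whenever $\theta_0\in Z_j^+$. Then $\theta_0$ cannot cross an interval of $Z_j^+$ upward, so it gains at most $1/S$ during that period. The same holds for $Z_j^-$.

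\emph{Case} (1). Here $e\le-\Lambda/S$. Also $K_\gamma\ge A/8$, so $\gamma\ge1/16$ by \eqref{eq:K}. Let $\eta=\Lambda_1/S$, where $\Lambda_1\ge\kappa_0A$ is a constant to be chosen before $\Lambda$. Note that $\eta\ge\kappa_0A/L_j$.

Suppose that $\theta_1\ge\eta$ and $\theta_0\in Z_j^-$, or that $\theta_1\le-\eta$ and $\theta_0\in Z_j^+$. By Lemma~\ref{lem:normal}(c), $\theta_1\Xi\le-cS|\theta_1|$ for a constant $c>0$. Choose $\Lambda_1\ge14/c$. Then $\alpha+\theta_1\Xi\le-cS|\theta_1|/2$, and for large $\Lambda$
\[
\dot\theta_0\le-\big(c\Lambda/2-\varepsilon_0\big)|\theta_1|<0 .
\]

Suppose instead that $|\theta_1|\le\eta$. If $\Lambda$ is large compared with $\Lambda_1$, then \eqref{eq:normal} and Lemma~\ref{lem:normal}(a) give
\[
\dot\theta_1\ge\varepsilon_1|e|-5\eta\gtrsim|e|,\qquad \dot\theta_0\lesssim(1+\Lambda_1)|e| .
\]
So in this channel $\dot\theta_1>0$ and $\dot\theta_0\le c'\dot\theta_1$, with a constant $c'$ independent of $\Lambda$.

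The channel can thus be crossed only upward. Time splits into three consecutive periods, possibly empty, in which $\theta_1\le-\eta$, $|\theta_1|\le\eta$ and $\theta_1\ge\eta$. In the first and the third, $\theta_0$ gains at most $1/S$ each. In the second it gains at most $2c'\eta$. The total is at most $(2+2c'\Lambda_1)/S$. This is less than $\Lambda/S$ for large $\Lambda$, a contradiction.

\emph{Case} (2). Here $e\ge\Lambda/S$, and $\gamma$ may be arbitrarily small. We have $\dot\theta_1<0$ whenever $\theta_1>0$. So time splits into a period with $\theta_1>0$, followed by a period with $\theta_1\le0$. Either may be empty.

In the first period, Lemma~\ref{lem:normal}(b) and (c) give $\theta_1\Xi\ge-\frac12$ on $Z_j^+$. Hence $\dot\theta_0\le-e/2<0$ there.

In the second period, let $\theta_0\in Z_j^-$. If $|\theta_1|\le\kappa_0A/L_j$, then $\dot\theta_0\le-e/2+O(1/S)$. Otherwise $\theta_1\Xi\ge c\gamma S|\theta_1|$ for a constant $c>0$. Since $\varepsilon_0\lesssim\gamma$, we then have
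\[
\dot\theta_0\le-e-\gamma|\theta_1|\big(c\Lambda-O(1)\big).
\]
In both cases $\dot\theta_0<0$ for large $\Lambda$. The total gain is at most $2/S<\Lambda/S$, again a contradiction.
\end{proof}

\begin{Lemma}\label{lem:behind}
As long as an annealed run remains in $\mathcal D$, it satisfies $\theta_0(s)\le K_{\gamma(s)}$ and $\theta_1(s)\ge0$.
\end{Lemma}

\begin{proof}
Put $V=\max(e,0)+\max(-\theta_1,0)$, so that $V(0)=0$. On a compact time interval the coefficients of \eqref{eq:normal} are bounded. Since $\varepsilon_0,\varepsilon_1,\mu\ge0$, there is a constant $c$, depending on the interval, such that $\dot\theta_0\le cV$ when $e>0$ and $-\dot\theta_1\le cV$ when $\theta_1<0$. Changes in $\gamma$ can only decrease $e$, because $K_{\gamma(s)}$ is nondecreasing. Hence $V(s)\le2c\int_0^sV$, and $V=0$ by Gr\"onwall's inequality.
\end{proof}

\begin{Prop}\label{prop:cross}
There is a constant $c>0$ such that the following hold whenever $\delta_j^2L_j$ is large enough.
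\begin{enumerate}
\item[(i)] A staged run with at most $c\,\delta_j^2L_j$ stages remains in $\mathcal D$.
\item[(ii)] An annealed run remains in $\mathcal D$ up to time $c\,\delta_j^2L_j$.
\item[(iii)] Let $K_{\gamma_-},K_{\gamma_+}\in I_j$ with $K_{\gamma_+}-K_{\gamma_-}\ge2\Lambda/S_j$. A staged or annealed run remains in $\mathcal D$ forever if its discount factor is nondecreasing and takes no value in $(\gamma_-,\gamma_+)$.
\end{enumerate}
\end{Prop}

\begin{proof}
Write $S=S_j$ and recall that $S|I_j|\gtrsim\delta_j^2L_j$. We may thus assume that $|I_j|\ge4\Lambda/S$. By Lemma~\ref{lem:normal}, it suffices to keep $\theta_0\le\max I_j$. The run then stays in a compact subset of $\mathcal D$, where the flow is well defined.

(i) A single stage cannot cross an interval $[b,b+4\Lambda/S]\subset I_j$ upward. If $K_\gamma\ge b+2\Lambda/S$, this follows from case (1) of Lemma~\ref{lem:gate} at $b$. Otherwise it follows from case (2) at $b+3\Lambda/S$. So the projection of $\theta_0$ onto $I_j$ increases by at most $4\Lambda/S$ per stage, and this bound passes to limit points. The projection starts at $\min I_j$. Reaching $\max I_j$ therefore takes at least $S|I_j|/(4\Lambda)$ stages.

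(ii) Suppose that $\theta_0$ first reaches $\max I_j$ at time $s_*$. Let $J=[\min I_j,\max I_j-\Lambda/S]$, and consider a time $s<s_*$ with $\theta_0(s)\in J$. Then $K_{\gamma(s)}<\theta_0(s)+2\Lambda/S$. Otherwise, since $\gamma$ is nondecreasing, Lemma~\ref{lem:gate} with $b=\theta_0(s)$ would prevent the run from reaching $\max I_j$. With Lemma~\ref{lem:behind}, we get $-2\Lambda/S\le e\le0$ and $\theta_1\ge0$.

If in addition $\theta_0(s)\in Z_j^-$, then $\theta_1\Xi\le\frac12$ by Lemma~\ref{lem:normal}(b) and (c). So $\dot\theta_0\le8|e|\le16\Lambda/S$. By the change of variables formula,
\[
\frac{|I_j|}{20}\le|J\cap Z_j^-|=\int_0^{s_*}\mathbf 1_{J\cap Z_j^-}(\theta_0)\,\dot\theta_0\,ds\le\frac{16\Lambda}{S}\,s_* .
\]
Hence $s_*\ge S|I_j|/(320\Lambda)$.

(iii) Let $b=K_{\gamma_-}$, and consider first an annealed run. While $\gamma(s)\le\gamma_-$, Lemma~\ref{lem:behind} gives $\theta_0\le b$. Afterwards $K_{\gamma(s)}\ge b+2\Lambda/S$, so Lemma~\ref{lem:gate} gives $\theta_0<b+\Lambda/S$ forever.

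This covers staged runs whose stages have finite duration. For general stages, fix the sequence of discount factors. Let $\mathcal X_k$ be the closure of the set of points reached by the first $k$ stages with finite durations. It is a compact subset of $\mathcal D\cap\{\theta_0\le b+\Lambda/S\}$. By continuous dependence on initial data, the flow of stage $k+1$ maps $\mathcal X_k$ into $\mathcal X_{k+1}$ at every finite time. Since $\mathcal X_{k+1}$ is closed, it also contains the limit points. The claim follows by induction on $k$.
\end{proof}

\subsection{Proofs of the theorems}

Let $F_j(x)=x\,(w_j+r_j)(\log x)$ for $x>0$, and $F_j(x)=0$ otherwise. By construction,
\begin{equation}\label{eq:Fj}
\sup|F_j|\lesssim h_j,\qquad \Lip(F_j)\lesssim L_j .
\end{equation}
The remainder $F-\sum_jF_j$ is smooth and compactly supported, with Lipschitz constant $O(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
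Use only the index $j=1$, with $h_1=A/10$ and $L_1=c_0L$. By \eqref{eq:Fj}, Assumption~\ref{as:3} holds if $c_0$ is a small constant and $L$ is large. This choice is admissible for large $L$. Let $\Gamma=\{\gamma:K_\gamma\in I_1\}$. By \eqref{eq:K} and the continuity of $K_\gamma$, this is an interval of positive length in $(0,1)$, and it does not depend on $L$.

Parts (i) and (ii) follow from Proposition~\ref{prop:cross} and Lemma~\ref{lem:stall}. For (iii), suppose that $(\gamma_-,\gamma_+)\subset\Gamma$ has length $c_2/L$. Then \eqref{eq:K} gives $K_{\gamma_+}-K_{\gamma_-}\ge Ac_2/(9L)$. This is at least $2\Lambda/S_1$ if $c_2$ is a large constant, so Proposition~\ref{prop:cross}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Use all indices $j\ge1$, with $L_j=10^{3j}$. Put $\tau_j=h_j/L_j$. Choose the heights one at a time, so small that \eqref{eq:adm} holds and
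\[
L_j\,\tau_j/\omega(\tau_j)\le2^{-j}.
\]
This is possible because $\tau/\omega(\tau)\to0$. Since $\omega$ is nondecreasing and $\omega(\tau)/\tau$ is nonincreasing, we have $\min(\tau,\tau_j)\le\tau_j\,\omega(\tau)/\omega(\tau_j)$ for all $\tau>0$. With \eqref{eq:Fj},
\[
|F_j(x)-F_j(x')|\lesssim L_j\min(|x-x'|,\tau_j)\le2^{-j}\omega(|x-x'|).
\]
These bounds are summable. The remainder $F-\sum_jF_j$ is bounded and Lipschitz, so it too has a multiple of $\omega$ as a modulus of continuity. The series for $F$ converges uniformly, so $F$ is continuous.

Now $\delta_j^2L_j=10^j\to\infty$. By Proposition~\ref{prop:cross}, every staged run remains in $\mathcal D$ during any finite number of stages, and every annealed run remains in $\mathcal D$ for any finite time. All runs are therefore stalled, by Lemma~\ref{lem:stall}. The costs are smooth near $\mathcal D$ by Lemma~\ref{lem:g}.
\end{proof}

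\section{Proof of Convergence of the Homotopy Algorithm}\label{app:upper}

We first check that $\ell$ is finite. The derivative of the Riccati equation with respect to $P$ at $P_\gamma$ is the map $X\mapsto X-\gamma(A+BK_\gamma)^\top X(A+BK_\gamma)$. It is invertible because $\sqrt\gamma(A+BK_\gamma)$ is stable. By the implicit function theorem and the uniqueness of the positive definite solution, $P_\gamma$ and $K_\gamma$ are continuously differentiable on $[0,1]$. Assumption~\ref{as:1} then gives
\begin{equation}\label{eq:path}
\|\theta_\gamma^*-\theta_{\gamma'}^*\|\le\ell\,|\gamma-\gamma'| .
\end{equation}

\begin{Lemma}\label{lem:basin}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\gamma\in[0,1]$, and put $\varrho=1/(3\beta L)$ and $\Delta=\theta-\theta_\gamma^*$. On the ball $\|\Delta\|<\varrho$, the cost $C_\gamma$ is Lipschitz and satisfies
\[
C_\gamma(\theta)-C_\gamma^*\le(\|\Delta\|/\varrho)^2\,C_\gamma^*,\qquad \langle\xi,\Delta\rangle\ge\lmin(R)\|\Delta\|^2\quad\text{for all }\xi\in\partial C_\gamma(\theta).
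\]
\end{Lemma}

\begin{proof}
For random sequences of states and inputs, define
\[
[x]^2=\E\sum_t\gamma^t|x_t|_Q^2,\qquad [v]^2=\E\sum_t\gamma^t|v_t|_{M_\gamma}^2 .
\]
If $x_{t+1}=(A+BK_\gamma)x_t+Bv_t$, then \eqref{eq:square} gives
\begin{equation}\label{eq:gain}
[x]^2\le\E|x_0|_{P_\gamma}^2+[v]^2,
\end{equation}
and the same holds for sums truncated at any horizon. Since $M_\gamma\preceq M_1$, Assumption~\ref{as:3} gives
\begin{equation}\label{eq:lipgain}
|\pi_\Delta(x)-\pi_\Delta(x')|_{M_\gamma}\le\frac{\|\Delta\|}{3\varrho}\,|x-x'|_Q .
\end{equation}

Under the policy $\pi_\theta$ we have $v_t=\pi_\Delta(x_t)$. As $\pi_\Delta(0)=0$, the truncated forms of \eqref{eq:gain} and \eqref{eq:lipgain} give $[x]^2\le\frac98C_\gamma^*$. The terminal term in \eqref{eq:square} thus tends to zero in expectation, and
\[
C_\gamma(\theta)-C_\gamma^*=[v]^2\le\tfrac18(\|\Delta\|/\varrho)^2\,C_\gamma^* .
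\]

Let $\Delta'$ be another point of the ball, with sequences $x',v'$ started from the same $x_0$. Applying \eqref{eq:gain} to the difference gives $[x'-x]\le[v'-v]$. Put $\tilde v_t=\pi_{\Delta'-\Delta}(x_t)$. Then
\[
v'_t-v_t-\tilde v_t=\pi_{\Delta'}(x'_t)-\pi_{\Delta'}(x_t),
\]
so $[v'-v-\tilde v]\le\frac13[v'-v]$ by \eqref{eq:lipgain}. It follows that
\[
[v'-v]\le\tfrac32[\tilde v],\qquad [v'-v-\tilde v]\le\tfrac12[\tilde v].
\]
Since $[\tilde v]\le\beta L\|\Delta'-\Delta\|\,[x]$, the first inequality shows that $C_\gamma$ is Lipschitz on the ball.

Now take $\Delta'=(1+\epsilon)\Delta$ with $\epsilon>0$ small, so that $\tilde v=\epsilon v$. The second inequality gives $[v']\ge(1+\epsilon/2)[v]$. At every point of differentiability, therefore,
\[
\langle\nabla C_\gamma(\theta),\Delta\rangle\ge[v]^2\ge\E|\pi_\Delta(x_0)|_R^2\ge\lmin(R)\|\Delta\|^2 .
\]
The set $\partial C_\gamma(\theta)$ is the convex hull of the limits of gradients at nearby points of differentiability \cite[Theorem 2.5.1]{clarke}. So the inequality extends to all its elements.
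\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:basin}, a stage that starts within distance $\varrho$ of $\theta_\gamma^*$ stays in that ball and satisfies $\|\Delta(s)\|\le\exp(-\lmin(R)s)\|\Delta(0)\|$. After time $\log2/\lmin(R)$, its distance to $\theta_\gamma^*$ is less than $\varrho/2$.

By \eqref{eq:path} and the choice of $N$, consecutive optima are less than $\varrho/2$ apart. The run starts at $0=\theta_0^*$. By induction, every stage starts within distance $\varrho$ of its optimum. In the last stage $\|\Delta(s)\|\le\varrho\exp(-\lmin(R)s)$, and the cost bound of Lemma~\ref{lem:basin} completes the proof.
\end{proof}

\end{document}
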